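# A Short Proof of the Correspondence Between Monotonic Max-Sum GNNs and Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with nonnegative weights can be explained by rules. Tena Cucala, Cuenca Grau, Motik, and Kostylev (2023) proved that every *monotonic max-sum* GNN is equivalent to one round of a Datalog program with inequalities, that the rules can be taken to be trees of explicitly bounded depth and fan-out, and that the program is computable. In this paper, we give a short, elementary proof of this theorem with the same bounds. First, we show that the output of a layer, clipped at a given cap, is reproduced by a bounded number of its input vectors, clipped at another cap. Second, we deduce that the clipped feature values form finite, computable sets, which replaces the ordered enumeration in the original proof. Third, we use the same lemma to build, one layer at a time, a rule that accounts for any given prediction. The proof needs no auxiliary network, unravelling, or well-quasi-order.

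## 1 Introduction

A GNN that is trained on relational data defines a transformation of datasets, but its numeric parameters say little about what that transformation does. A translation into logic makes the transformation explicit. It is most useful when it comes with a bound on the formulas needed and an algorithm for finding them.

Many such translations are now known, and Kuusisto and Lutz (2026) survey them. Barceló et al. (2020) related GNNs to graded modal logic. Tena Cucala et al. (2022) translated GNNs with nonnegative weights and max aggregation into Datalog. Tena Cucala et al. (2023) extended this to *monotonic max-sum* GNNs, where summation can make features arbitrarily large. They showed that each such network is equivalent to a computable program of tree-like rules, whose fan-out is bounded in terms of a number called the *capacity*. Morris, Tena Cucala, and Cuenca Grau (2025) adapted the result to networks with scoring functions.

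More recently, Wałęga and Cuenca Grau (2026a; 2026b) showed that every monotonic GNN is equivalent to some existential-positive graded modal formula. They unravel graphs into trees and use Higman's lemma to obtain finitely many minimal accepted trees. This covers a larger class of networks, but it yields neither a fan-out bound nor an algorithm. At that level of generality no algorithm exists, as Section 3.4 explains.

In this paper, we reprove the full theorem, including the bound and the algorithm. The original proof has three stages:

1. It enumerates the possibly infinite sets of feature values in increasing order by a frontier search, and proves that this search is complete and terminates.
2. It compares the network with a second network that aggregates boundedly many values.
3. It unfolds a run of the second network into a rule and verifies that rule.

We replace these stages by one lemma about a single layer and two short inductions.

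In Section 3.1 we state the lemma. To *clip* a number at $a$ is to replace it by $a$ if it exceeds $a$. The lemma says that the clipped output of a layer can be recovered from a small, clipped part of its input. In Section 3.2 we conclude that only finitely many clipped values occur, so the capacity can be computed by evaluating each layer on finite sets of inputs. In Section 3.3 we write the same small part of the input as a rule body, which gives the theorem.

Several ingredients are due to Tena Cucala et al. (2023): the thresholds and capacities, the observation that two values matter only if they differ below a threshold, the selection of the largest neighbours in each coordinate, and the idea of testing a rule on small datasets. Benedikt et al. (2024) compute finite sets of feature values for networks with eventually constant activations. The order on multisets in Section 2 also appears in Wałęga and Cuenca Grau (2026b). Our contribution is the single-layer lemma with an arbitrary cap, and the observation that finiteness, computability, and the rule construction all follow from it. Our comparisons refer to the arXiv version of the 2023 paper; we have not examined the proofs in its journal extension (Tena Cucala et al., n.d.).

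Appendix A contains the complete argument, which relies on no external result.

## 2 Preliminaries

We use the setting of Tena Cucala et al. (2023), with their canonical encoding built into the definition of features.

**Datasets and Rules.** Fix a finite set $\mathsf{Col}$ of colours, unary predicates $U_1,\dots,U_\delta$, and a binary predicate $E^c$ for each colour $c$. A *dataset* $D$ is a finite set of facts over these predicates, and its *terms* are the constants occurring in it. We call $s$ a *$c$-successor* of $t$ if $E^c(t,s)\in D$.

The *tree-like formulas* for a variable $x$ are generated as follows. The formulas $\top$ and $U_i(x)$ are tree-like for $x$. So is the conjunction of two tree-like formulas for $x$ that share no other variable. Finally, so is

$$\Diamond_c(\varphi_1,\dots,\varphi_n)\;=\;\bigwedge_{p=1}^n\big(E^c(x,y_p)\wedge\varphi_p\big)\wedge\bigwedge_{p<q}y_p\not\approx y_q,$$

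where the $y_p$ are distinct, each $\varphi_p$ is tree-like for $y_p$, and the $\varphi_p$ share no variables and do not contain $x$. We tacitly rename variables to meet these conditions, and we read the empty conjunction as $\top$.

For a term $t$ of $D$, we write $D,t\models\varphi$ if some assignment of terms of $D$ to the variables sends $x$ to $t$ and makes all conjuncts true. Thus $\Diamond_c(\varphi_1,\dots,\varphi_n)$ holds at $t$ exactly when $t$ has $n$ distinct $c$-successors satisfying $\varphi_1,\dots,\varphi_n$, respectively.

The binary atoms of $\varphi$ form a tree with root $x$. The formula is *$(d,f)$-tree-like* if this tree has depth at most $d$ and each variable at depth $e$ has at most $f\cdot(d-e)$ children. A *$(d,f)$-tree-like rule* $r$ has the form $\varphi\to U_i(x)$ for such a $\varphi$, and it derives $T_r(D)=\{U_i(t)\mid D,t\models\varphi\}$. A *program* $\mathcal P$ is a finite set of rules, and $T_{\mathcal P}(D)=\bigcup_{r\in\mathcal P}T_r(D)$. Up to variable renaming and the order and repetition of conjuncts, there are finitely many $(d,f)$-tree-like rules, and they can be listed.

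**Monotonic Max-Sum GNNs.** Such a network $\mathcal N$ has $L\ge1$ layers and dimensions $\delta_0,\dots,\delta_L$ with $\delta_0=\delta_L=\delta$. Layer $\ell$ has:

- nonnegative $\delta_\ell\times\delta_{\ell-1}$ matrices $A_\ell$ and $B^c_\ell$, whose entries we call *weights*;
- a bias vector $\mathbf b_\ell\in\mathbb R^{\delta_\ell}$; and
- an aggregation parameter $k_\ell\in\{0,1,2,\dots\}\cup\{\infty\}$.

The network also has a nondecreasing, unbounded activation $\sigma:\mathbb R\to\mathbb R_{\ge0}$ and a threshold $\theta\in\mathbb R$. We apply $\sigma$ and $\le$ to vectors coordinatewise.

For a finite multiset $Y$ of vectors, the $j$-th entry of $S_k(Y)$ is the sum of the $k$ largest $j$-th entries in $Y$, or of all of them if $|Y|\le k$. An *input* to layer $\ell$ is a pair $I=(\mathbf u,(Y^c)_{c\in\mathsf{Col}})$, where $\mathbf u$ is a vector and each $Y^c$ is a finite multiset of *neighbour vectors*, all in $\mathbb R_{\ge0}^{\delta_{\ell-1}}$. The layer computes

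$$F_\ell(I)=\sigma\Big(A_\ell\mathbf u+\sum_{c\in\mathsf{Col}}B^c_\ell\,S_{k_\ell}(Y^c)+\mathbf b_\ell\Big).$$

Write $I\preceq I'$ if $\mathbf u\le\mathbf u'$ and, for each $c$, the vectors of $Y^c$ can be matched injectively, counting multiplicity, with vectors of $Y'^c$ that are at least as large. For nonnegative vectors, $S_k(Y)_j$ is the maximum sum of at most $k$ of the $j$-th entries. Hence

$$I\preceq I'\quad\text{implies}\quad F_\ell(I)\le F_\ell(I').\tag{1}$$

Each term $t$ of a dataset $D$ has *features* $\mathbf v^D_\ell(t)$. The $i$-th entry of $\mathbf v_0^D(t)$ is $1$ if $U_i(t)\in D$, and $0$ otherwise. For $\ell\ge1$, the input $I^D_\ell(t)$ consists of $\mathbf v^D_{\ell-1}(t)$ and, for each $c$, the multiset of the vectors $\mathbf v^D_{\ell-1}(s)$ of the $c$-successors $s$ of $t$. Then

$$\mathbf v^D_\ell(t)=F_\ell(I^D_\ell(t)),\qquad T_{\mathcal N}(D)=\{U_i(t)\mid \mathbf v^D_L(t)_i\ge\theta\}.$$

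The network *captures* a rule $r$ if $T_r(D)\subseteq T_{\mathcal N}(D)$ for all $D$. It is *equivalent* to a program $\mathcal P$ if $T_{\mathcal P}(D)=T_{\mathcal N}(D)$ for all $D$.

**Conventions.** The original decoding also copies the binary facts of $D$ to the output. Tree-like rules have unary heads, so equivalence concerns unary facts; the rules $E^c(x,y)\to E^c(x,y)$ reproduce the copying if it is wanted. Like the original algorithms, ours assume exact arithmetic, comparison, and evaluation of $\sigma$. For rational parameters and ReLU, this is ordinary computability.

## 3 Translating Max-Sum GNNs into Datalog

In this section, we fix a monotonic max-sum GNN $\mathcal N$ and derive an equivalent program. We write $[z]_a=\min(z,a)$, and we apply this clipping entrywise to vectors, sets, multisets, and inputs.

### 3.1 Clipping a Single Layer

We start with the sets of possible feature values, on which the capacity is based.

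**Definition 1.** Let $X_{0,j}=\{0,1\}$ for each $j$. An input to layer $\ell$ is *admissible* if, for each $j$, the $j$-th entry of each of its vectors lies in $X_{\ell-1,j}$. Let

$$X_{\ell,i}=\{F_\ell(I)_i\mid I\text{ is admissible}\}.$$

Layer $\ell$ is *degenerate* if all its weights are zero or $\bigcup_jX_{\ell-1,j}=\{0\}$.

By induction on $\ell$, every input $I^D_\ell(t)$ is admissible. A degenerate layer returns $\sigma(\mathbf b_\ell)$ on all admissible inputs. For the other layers, we define the cap and the number of neighbours that are needed to determine the output up to $a$.

**Definition 2.** For a nondegenerate layer $\ell$, let $w_\ell$ be its least positive weight, $b_\ell$ the least entry of $\mathbf b_\ell$, and $\epsilon_\ell$ the least positive element of $\bigcup_jX_{\ell-1,j}$. For $a\in\mathbb R$, let $\beta(a)$ be the least positive integer with $\sigma(\beta(a))\ge a$, and let

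$$g_\ell(a)=\max\Big(0,\frac{\beta(a)-b_\ell}{w_\ell}\Big),\qquad m_\ell(a)=\min\Big(k_\ell,\Big\lceil\frac{g_\ell(a)}{\epsilon_\ell}\Big\rceil\Big).$$

The number $\beta(a)$ exists because $\sigma$ is unbounded, and Lemma 4 will show that $\epsilon_\ell$ exists. The cap $g_\ell(a)$ is chosen so that

$$\sigma\big(b_\ell+w_\ell\,g_\ell(a)\big)\ge a.\tag{2}$$

**Lemma 3.** *Let $\ell$ be a nondegenerate layer for which $\epsilon_\ell$ exists, let $a\in\mathbb R$, and let $a'=g_\ell(a)$. From each admissible input $I$ one can delete neighbour vectors to obtain an input $J$ with at most $\delta_{\ell-1}\cdot m_\ell(a)$ neighbour vectors per colour such that*

$$\big[F_\ell([J]_{a'})\big]_a=\big[F_\ell([I]_{a'})\big]_a=\big[F_\ell(I)\big]_a.$$

Intuitively, by (2), a value that reaches $a'$ pushes every output that depends on it up to $a$, so its exact size is irrelevant. A sum reaches $a'$ once it has $\lceil a'/\epsilon_\ell\rceil$ positive summands, so further summands are irrelevant too.

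### 3.2 Computing the Capacity

Lemma 3 reduces the admissible inputs of a layer to finitely many clipped ones. This gives the following result.

**Lemma 4.** *For all $\ell$, $i$, and $a$, the set $[X_{\ell,i}]_a$ is finite and computable. It is decidable whether a layer $\ell$ is degenerate, and if it is not, then $\epsilon_\ell$ exists and is computable.*

We can now propagate the output threshold back through the network.

**Definition 5.** Let $\ell_0$ be the last degenerate layer, or $0$ if there is none. Let $\alpha_L=\theta$ and, for $\ell=L,\dots,\ell_0+1$, let

$$\alpha_{\ell-1}=g_\ell(\alpha_\ell),\qquad C_\ell=m_\ell(\alpha_\ell).$$

Let $C_\ell=0$ for $1\le\ell\le\ell_0$. The *capacity* of $\mathcal N$ is $C_{\mathcal N}=\max_\ell C_\ell$.

These are the numbers of Algorithm 1 of Tena Cucala et al. (2023), with negative values of $\alpha_{\ell-1}$ and $C_\ell$ read as zero. This reading affects no other value, since $\beta(a)=1$ for all $a\le0$. By Lemma 4, the capacity is well defined and computable.

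### 3.3 Constructing the Program

Let $\delta_{\mathcal N}=\max(\delta_0,\dots,\delta_L)$ and $f=|\mathsf{Col}|\cdot\delta_{\mathcal N}\cdot C_{\mathcal N}$. The next lemma says that the clipped features of any term are guaranteed by a small formula.

**Lemma 6.** *For each $\ell_0\le\ell\le L$, each dataset $D$, and each term $t$ of $D$, there is an $(\ell,f)$-tree-like formula $\varphi$ such that $D,t\models\varphi$ and, for all datasets $D'$ and terms $t'$ of $D'$,*

$$D',t'\models\varphi\quad\text{implies}\quad\mathbf v^{D'}_\ell(t')\ge\big[\mathbf v^D_\ell(t)\big]_{\alpha_\ell}.$$

The formula describes $t$ and the successors kept by Lemma 3, using the formulas of the previous layer. Its inequalities ensure that no successor is counted twice.

To compute the program, we also need to recognise captured rules.

**Lemma 7.** *A tree-like rule $r$ with $n$ variables is captured by $\mathcal N$ if and only if $T_r(D)\subseteq T_{\mathcal N}(D)$ for each dataset $D$ over a fixed set of $n+1$ constants.*

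The extra constant serves rules with body $\top$, where some fact outside the body must mention the term in the head. We now obtain the main theorem.

**Theorem 8** (Tena Cucala et al. 2023). *Let $\mathcal P_{\mathcal N}$ consist of all $(L,\,|\mathsf{Col}|\cdot\delta_{\mathcal N}\cdot C_{\mathcal N})$-tree-like rules captured by $\mathcal N$, up to variable renaming. Then $\mathcal P_{\mathcal N}$ is equivalent to $\mathcal N$, and it can be computed from $\mathcal N$.*

### 3.4 The Role of Unboundedness

An argument based only on monotonicity and locality cannot give the second half of Theorem 8. For a Turing machine $Z$, let $\sigma_Z(z)=1$ if $z\ge0$ and $Z$ halts within $\lfloor z\rfloor$ steps, and let $\sigma_Z(z)=0$ otherwise. This activation is computable on the rationals, nonnegative, and nondecreasing, but it is bounded.

Use it in a network with one layer, one colour $c$, $\delta=1$, $A_1=0$, $B^c_1=1$, $\mathbf b_1=0$, $k_1=\infty$, and $\theta=1$. This network derives a fact on some dataset exactly when $Z$ halts. Every tree-like rule derives a fact on some dataset, so an equivalent tree-like program is empty exactly when $Z$ does not halt. Hence no algorithm computes such a program from $Z$.

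## 4 Conclusion

We have derived the correspondence between monotonic max-sum GNNs and Datalog, with its original bounds and its computability, from one clipping property of a single layer. Applied to sets of values, this property computes the capacity. Applied to a dataset, it produces the rules. Like the original procedure, ours searches through all rules of the permitted shape, and we have not addressed the complexity of finding a small equivalent program.

## References

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. In *Proc. ICLR*.

Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. In *Proc. ICALP*, 127:1–127:20.

Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.

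Morris, M.; Tena Cucala, D. J.; and Cuenca Grau, B. 2025. Logical expressivity and explanations for monotonic GNNs with scoring functions. In *Proc. KR*. arXiv:2508.14091.

Tena Cucala, D.; Cuenca Grau, B.; Kostylev, E. V.; and Motik, B. 2022. Explainable GNN-based models over knowledge graphs. In *Proc. ICLR*.

Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E. V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In *Proc. KR*. arXiv:2305.18015.

Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E. V. n.d. From monotonic graph neural networks to Datalog and back: Expressive power and practical applications. *Artificial Intelligence*.

Wałęga, P. A., and Cuenca Grau, B. 2026a. Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks. arXiv:2602.01856.

Wałęga, P. A., and Cuenca Grau, B. 2026b. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882.

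## A Proofs for Section 3

**Proof of Lemma 3.** We omit the subscript $\ell$ and write $m=m_\ell(a)$. For each colour $c$ and coordinate $j$, mark $m$ vectors of $Y^c$ with the largest $j$-th entries, or all vectors if there are fewer than $m$. Let $J$ keep exactly the marked neighbour vectors, so it has the required size. Since $[J]_{a'}\preceq[I]_{a'}\preceq I$, by (1) it suffices to prove $F([J]_{a'})\ge[F(I)]_a$.

Call the numbers $\mathbf u_j$ and $S_k(Y^c)_j$ the *signals* of an input. We claim that, on passing from $I$ to $[J]_{a'}$, each signal either does not decrease or ends up at least $a'$. This is clear for $\mathbf u_j$. For $S_k(Y^c)_j$, let $M$ be the multiset of $j$-th entries of the vectors marked for $c$ and $j$. As $|M|\le m\le k$, the new signal is at least

$$\textstyle\sum[M]_{a'}\ \ge\ \min\big(\sum M,\ a'\big).$$

If $\sum M$ is the old signal, the claim follows. Otherwise $m<k$, and some positive $j$-th entry was left out of $M$. Then $m=\lceil a'/\epsilon\rceil$, and $M$ consists of $m$ positive entries, each at least $\epsilon$ by admissibility. So $\sum M\ge a'$, and the claim follows again.

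Now fix an output coordinate $i$. The argument of $\sigma$ in this coordinate is a bias entry plus a nonnegative linear combination of the signals. If no signal with a positive weight in this combination decreases, then $F([J]_{a'})_i\ge F(I)_i$. Otherwise one such signal ends up at least $a'$, and (2) gives $F([J]_{a'})_i\ge\sigma(b+wa')\ge a$. ∎

**Proof of Lemma 4.** We use induction on $\ell$, for all $a$ at once. The case $\ell=0$ is trivial. For $\ell\ge1$, let $X=\bigcup_jX_{\ell-1,j}$, a nonempty subset of $\mathbb R_{\ge0}$. We have $X=\{0\}$ exactly when $[X]_1=\{0\}$, so we can decide whether layer $\ell$ is degenerate. If it is, then $X_{\ell,i}=\{\sigma(\mathbf b_\ell)_i\}$ and we are done.

Otherwise $X$ has a positive element. Compute the finite sets $[X]_n$ for $n=1,2,\dots$ until one meets the open interval $(0,n)$. Since $[X]_n$ and $X$ agree on that interval, the least element found there is $\epsilon_\ell$.

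We can therefore compute $a'=g_\ell(a)$ and $m_\ell(a)$. Let $\mathcal K$ be the set of all $[J]_{a'}$, where $J$ is an admissible input with at most $\delta_{\ell-1}\cdot m_\ell(a)$ neighbour vectors per colour. These are exactly the inputs of that size whose $j$-th entries lie in $[X_{\ell-1,j}]_{a'}$ for each $j$. By the induction hypothesis, $\mathcal K$ is finite and computable. Finally,

$$[X_{\ell,i}]_a=\big\{[F_\ell(K)_i]_a\ \big|\ K\in\mathcal K\big\}.$$

Here $\subseteq$ holds because the outer terms in Lemma 3 are equal, and $\supseteq$ holds by the last equality of that lemma. ∎

**Proof of Lemma 6.** We use induction on $\ell$, starting at $\ell_0$. If $\ell_0=0$, take the conjunction of the atoms $U_i(x)$ with $U_i(t)\in D$. If $\ell_0>0$, take $\top$, since layer $\ell_0$ gives the same features to all terms of all datasets.

Let $\ell>\ell_0$, and let $\psi_s$ be the formula for layer $\ell-1$ and term $s$ of $D$. Apply Lemma 3 to $I^D_\ell(t)$ with $a=\alpha_\ell$, so that $a'=\alpha_{\ell-1}$. For each colour $c$, the neighbour vectors of the resulting input $J$ belong to distinct $c$-successors $s_{c,1},\dots,s_{c,n_c}$ of $t$, where $n_c\le\delta_{\ell-1}C_\ell$. Put

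$$\varphi=\psi_t\wedge\bigwedge_{c\in\mathsf{Col}}\Diamond_c\big(\psi_{s_{c,1}},\dots,\psi_{s_{c,n_c}}\big).$$

Then $D,t\models\varphi$. The root of $\varphi$ has at most $f\cdot(\ell-1)+\sum_cn_c\le f\cdot\ell$ children. A variable at depth $e\ge1$ has depth $e$ or $e-1$ in an $(\ell-1,f)$-tree-like constituent, so $e\le\ell$ and the variable has at most $f\cdot(\ell-e)$ children. Thus $\varphi$ is $(\ell,f)$-tree-like.

Suppose that $D',t'\models\varphi$. Then $t'$ satisfies $\psi_t$ and, for each $c$, has distinct $c$-successors satisfying $\psi_{s_{c,1}},\dots,\psi_{s_{c,n_c}}$. By the induction hypothesis, $[J]_{\alpha_{\ell-1}}\preceq I^{D'}_\ell(t')$. Hence (1) and Lemma 3 give

$$\mathbf v^{D'}_\ell(t')\ \ge\ F_\ell\big([J]_{\alpha_{\ell-1}}\big)\ \ge\ \big[\mathbf v^D_\ell(t)\big]_{\alpha_\ell}.\qquad∎$$

**Proof of Lemma 7.** Necessity is immediate. For sufficiency, let $D$ be any dataset and let $U_i(t)\in T_r(D)$. Choose an assignment witnessing this, and let $D_0\subseteq D$ consist of the instantiated body atoms and one fact mentioning $t$. Then $D_0$ has at most $n+1$ terms and $U_i(t)\in T_r(D_0)$. Up to renaming constants, $D_0$ is one of the tested datasets, so $U_i(t)\in T_{\mathcal N}(D_0)$. By (1) and induction on $\ell$, we have $\mathbf v^{D_0}_\ell(s)\le\mathbf v^D_\ell(s)$ for all terms $s$ of $D_0$. Hence $U_i(t)\in T_{\mathcal N}(D)$. ∎

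**Proof of Theorem 8.** All rules of $\mathcal P_{\mathcal N}$ are captured, so $T_{\mathcal P_{\mathcal N}}(D)\subseteq T_{\mathcal N}(D)$ for every $D$. Conversely, let $U_i(t)\in T_{\mathcal N}(D)$, that is, $\mathbf v^D_L(t)_i\ge\theta=\alpha_L$. Take the formula $\varphi$ of Lemma 6 for $\ell=L$. Whenever $D',t'\models\varphi$, we have

$$\mathbf v^{D'}_L(t')_i\ \ge\ \big[\mathbf v^D_L(t)_i\big]_\theta\ =\ \theta.$$

So the $(L,f)$-tree-like rule $\varphi\to U_i(x)$ is captured and belongs to $\mathcal P_{\mathcal N}$, up to renaming. As $D,t\models\varphi$, it derives $U_i(t)$ on $D$.

To compute $\mathcal P_{\mathcal N}$, compute $C_{\mathcal N}$ by Lemma 4, list the $(L,f)$-tree-like rules, and keep those that pass the finite test of Lemma 7. ∎
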